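# Cluster-Based Experiments with Few Assignments: Sharp Limits on Robust Variance Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cluster-based experiment draws one treatment assignment at random from a list. We study how long this list must be when $n$ clusters have known sizes, outcomes are nonnegative and bounded, and the objective is the worst-case variance of the Horvitz–Thompson estimator. For marginal assignment probability $q=\frac12$ and every $n\ge5$, we construct an open set of cluster sizes on which every optimal experiment uses at least $n(n+1)/2$ assignments. This many always suffice. In contrast, when $q=\frac12$ and no cluster dominates, $n$ assignments suffice for asymptotic optimality. Under the same two conditions we determine, up to a factor $1+o(1)$ as $m\to\infty$, the smallest worst-case variance attainable with $m$ assignments, and we give an explicit experiment that attains it. For rational $q<\frac12$, we obtain the exact count $n(n+1)/2$ for infinitely many $n$. We also characterize the sharp constant in the trade-off when $m$ is large but small relative to the effective number of clusters.

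*Keywords:* experimental design, cluster-based randomization, robust optimization, minimum support, Hadamard matrices.

## 1 Introduction

Online platforms often limit interference between users by assigning whole clusters of users to treatment or control. Clusters differ in size, and correlating their assignments can make the estimated treatment effect considerably more precise. Candogan, Chen and Niazadeh (2024), henceforth CCN, pose the choice of this correlation as a minimax problem. They propose independent block randomization (IBR), which randomizes separately within blocks of similar clusters, and prove that it is asymptotically optimal when no cluster dominates.

Part of the case for IBR is that optimal experiments look complicated. For an Airbnb instance with ten clusters, CCN report an optimal experiment with 53 assignments and irregular probabilities. Their optimal experiment that is symmetric between treatment and control has 88. IBR is much easier to describe, but it draws from at least $2^{n/2}$ assignments when $q=\frac12$.

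The number of assignments matters when every possible rollout must be reviewed in advance, and it measures how much randomness protection against adversarial outcomes requires. We ask two questions. Is the length of the optimal lists unavoidable? How far can the list be shortened before asymptotic optimality is lost, and what does it cost to go further?

### 1.1 Contributions

Let $w_1,\dots,w_n$ be the cluster sizes, $S=\sum_iw_i^2$ and $W=\sum_iw_i$.

**Exact optimality.** For $q=\frac12$ and every $n\ge5$, the number of assignments that an optimal experiment needs, in the worst case over sizes, is exactly $n(n+1)/2$. For symmetric experiments it is exactly $n(n-1)$ (Theorem 3.1). At $n=10$ these numbers are 55 and 90, close to those CCN observed. To prove the lower bound, we solve the minimax problem in closed form on an open set of nearly equal sizes.

**The cost of a short list.** Let $V^m$ be the smallest worst-case variance attainable with $m$ assignments. For $q=\frac12$, $m\to\infty$ and $\max_iw_i^2=o(S)$, we prove that
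$$V^m=\frac{1+o(1)}4\,\min\Big\{\sum_i\frac{w_i^2}{p_i}\ :\ 0<p_i\le1,\ \sum_ip_i\le m\Big\}$$
(Theorem 4.3). The lower bound holds for every finite instance with no error term. The formula gives a necessary and sufficient condition for asymptotic optimality, which $m=n$ always meets.

**Other marginal probabilities.** For rational $q<\frac12$, $m\to\infty$ and $m=o(W^2/S)$, we prove that $V^m\sim\kappa(q)W^2/(4m)$, where $\kappa(q)<1$ is a Khintchine-type constant (Theorem 4.5). We evaluate $\kappa(q)$ for $q\ge\frac38$ and bound it for smaller $q$.

### 1.2 Related Literature

**Minimax Designs with Bounded Outcomes.** Our model is that of CCN, who solve the case of equal sizes and prove the lower bound $S/4$ for all experiments. Aronow and Lopatto (2026), Hull (2026) and Sudijono et al. (2026) optimize the estimator along with the design.

The result closest to our trade-off is Proposition 2 of Hull (2026). For a common outcome range, it bounds the risk of affine estimators in terms of the rank of the second-moment matrix of the assignment signs. It contains the case of our Theorem 4.1 with equal sizes and $q=\frac12$, and its proof also uses outcomes that mimic the design. We add a truncation that is sharp for unequal sizes and a combination of several draws that is sharp for $q<\frac12$. We then match both bounds with constructions that use a prescribed number of assignments.

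**Restricted Randomization.** Krieger et al. (2019), Kallus (2021) and Nordin and Schultzberg (2022) study the tension between balance and randomness. The last of these shows that smaller sets of assignments carry more risk. Our work quantifies the loss of the *best* list of each length in the model of CCN.

**Designs with Small Support.** Wynn (1977) uses convexity to bound the support needed to reproduce given first- and second-order inclusion probabilities. The upper bound in Theorem 3.1 is this standard argument. Our contribution is that minimax optimality can force the bound to be met exactly. Using a Hadamard matrix to decorrelate strata goes back to the balanced half-samples of McCarthy (1969). We combine it with a second Hadamard matrix inside each block, whose order depends on the cluster sizes.

## 2 Model

Fix $q\in(0,\frac12]$. An *experiment* $P$ is a distribution of $Z\in\{0,1\}^n$ with $\mathbb P[Z_i=1]=q$ for all $i$. Its *assignments* are the points of its support. When $q=\frac12$, it is *symmetric* if $Z$ and $\mathbf 1-Z$ have the same distribution. Write
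$$\xi_i=\frac{Z_i-q}{\sqrt{q(1-q)}},\qquad \Sigma=(\sigma_{ik})=\mathbb E[\xi\xi^{\mathrm T}].$$

Cluster $i$ has potential outcomes $y_{i1}\in[0,w_{i1}]$ and $y_{i0}\in[0,w_{i0}]$. The error of the Horvitz–Thompson estimator of $\sum_i(y_{i1}-y_{i0})$ is $\sum_iy_i\xi_i$, where $y_i=\sqrt{q(1-q)}\big(\frac{y_{i1}}q+\frac{y_{i0}}{1-q}\big)$. Thus $y_i$ ranges over an interval $[0,w_i]$, and we call $w_i>0$ the *size* of cluster $i$. Let $w_{\max}=\max_iw_i$. Define
$$V(P)=\max_{0\le y\le w}y^{\mathrm T}\Sigma y,\qquad V^{\mathrm{OPT}}=\min_PV(P),\qquad V^m=\min_{|\mathrm{supp}\,P|\le m}V(P)\quad(m\ge2).$$
By convexity, the maximum is attained at a vector $w_A$ that equals $w$ on a set $A\subseteq[n]$ and vanishes elsewhere.

For real $D>0$, let
$$\Psi(D)=\min\Big\{\sum_i\frac{w_i^2}{p_i}\ :\ 0<p_i\le1,\ \sum_ip_i\le D\Big\}.$$
This is the classical program for sampling with probability proportional to size (see Aronow and Lopatto 2026). For integer $D\le n$ it is the squared $D$-support norm of Argyriou et al. (2012). We record its standard properties. Proofs are in Section EC1.

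**Lemma 2.1.** *If $D<n$, let $t>0$ solve $\sum_i\min\{w_i/t,1\}=D$. If $D\ge n$, let $t=0$. With $\bar w_i=\min\{w_i,t\}$,*
$$\Psi(D)=\sum_iw_i\max\{w_i,t\}=\sum_i(w_i^2-\bar w_i^2)+\frac1D\Big(\sum_i\bar w_i\Big)^2.\tag{1}$$
*Moreover, $\Psi(D)\ge\max\{S,\,W^2/D,\,Dt^2\}$, and $\Psi(D')\le\Psi(D)\le\frac{D'}D\Psi(D')$ for $D\le D'$.*

## 3 Exactly Optimal Experiments

Our first result determines how long an optimal list may have to be. Its lower bound uses the following condition, which holds for every $n\ge5$ when $q=\frac12$.

**Assumption 3.1.** $n\ge5$, and $\ell\triangleq2q\lfloor n/2\rfloor$ is an integer with $\ell\ge2$.

**Theorem 3.1.**

*(a) For all $n\ge2$, $q$ and $w$, some optimal experiment has at most $n(n+1)/2$ assignments.*

*(b) Under Assumption 3.1, there is a nonempty open set of size vectors on which every optimal experiment has at least $n(n+1)/2$ assignments. This set contains integer vectors, and it contains vectors arbitrarily close to $\mathbf 1$.*

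*(c) For $q=\frac12$, both statements hold for symmetric optimal experiments with $n(n-1)$ in place of $n(n+1)/2$.*

The lower bound starts from a parity obstruction. Under Assumption 3.1, let
$$h=\lceil n/2\rceil,\qquad b=\begin{cases}(1,1,\dots,1)&n\text{ odd},\\(2,1,\dots,1)&n\text{ even},\end{cases}\qquad \mathcal Z=\big\{z\in\{0,1\}^n:b^{\mathrm T}z\in\{\ell,\ell+1\}\big\}.$$
The integer $b^{\mathrm T}Z$ has mean $\ell+q$, so it cannot be constant.

**Lemma 3.2.** *Under Assumption 3.1:*

*(i) Every experiment satisfies $b^{\mathrm T}\Sigma b\ge1$, with equality if and only if its support is contained in $\mathcal Z$.*

*(ii) Let $\Sigma^0$ be the correlation matrix of an experiment whose support equals $\mathcal Z$. Every symmetric matrix $\Sigma$ with unit diagonal that satisfies $b^{\mathrm T}\Sigma b=1$ and is close enough to $\Sigma^0$ is nonsingular and is the correlation matrix of an experiment.*

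*(iii) The vectors $(\mathbb 1[i,k\in A])_{i<k}$ with $|A|=h$ span $\mathbb R^{\binom n2}$.*

Parts (i) and (ii) describe a hypermetric facet of the correlation polytope (Deza and Laurent 1997), and part (iii) is a case of Gottlieb (1966). We include short proofs.

The lemma suggests an experiment that is supported on $\mathcal Z$ and makes the adversary indifferent among all sets of $h$ clusters. Define $\Sigma(w)$ to have unit diagonal and off-diagonal entries
$$\sigma_{ik}(w)=\frac1{w_iw_k}\Big(g(w)-\frac{w_i^2+w_k^2}{2(h-1)}\Big),\tag{2}$$
where $g(w)$ is the unique number for which $b^{\mathrm T}\Sigma(w)b=1$.

**Proposition 3.3.** *Suppose that Assumption 3.1 holds. Let $w^0=\mathbf 1$ if $n$ is odd. If $n$ is even, let $w^0=(c,1,\dots,1)$ for any $c>1$ close enough to $1$. For all $w$ in a neighborhood of $w^0$, we have $V^{\mathrm{OPT}}=h(h-1)g(w)$, and every optimal experiment has the nonsingular correlation matrix $\Sigma(w)$.*

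The matrices $\Sigma(w)$ depend on only $n$ parameters, so counting parameters would give only a linear lower bound. The quadratic bound comes from the absence of *linear* relations among their entries.

**Lemma 3.4.** *The $\binom n2$ rational functions $\sigma_{ik}(w)$, $i<k$, are linearly independent over $\mathbb R$.*

A list of fewer than $n(n+1)/2$ assignments with a nonsingular correlation matrix forces a linear relation among the correlations. There are finitely many lists, so short lists can be optimal only on a null subset of the neighborhood.

**Remark 3.1 (Equal sizes are exceptional).** Let $q=\frac12$ and $w=\mathbf 1$, and take a Hadamard matrix of order $n\ge8$ whose first row is constant. Its other rows and their negatives give $\sigma_{ik}=-1/(n-1)$, which is optimal by Proposition 3.1 of CCN. An arbitrarily small change in the sizes can therefore raise the required number of assignments from at most $2(n-1)$ to $n(n+1)/2$.

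**Remark 3.2 (Other values of $n$).** For fixed rational $q$, the values of $n$ that satisfy Assumption 3.1 have bounded gaps. Both $V^m$ and $V^{\mathrm{OPT}}$ are continuous in $w\ge0$ and are unchanged by adding clusters of size zero. Hence the strict inequality $V^m>V^{\mathrm{OPT}}$ survives the addition of sufficiently small clusters. The worst-case count is thus $n^2/2+O(n)$ for every fixed rational $q$.

## 4 Experiments with a Budget of Assignments

### 4.1 A Lower Bound

Let $X_1,X_2,\dots$ be independent standardized Bernoulli$(q)$ variables, and define
$$\kappa(q)=\sup\Big\{\Big(\mathbb E\Big|\sum_{j=1}^ra_jX_j\Big|\Big)^2:\ r\ge1,\ \sum_ja_j^2=1\Big\}.$$
The central limit theorem and Jensen's inequality give $2/\pi\le\kappa(q)\le1$. Taking $r=1$ gives $\kappa(\frac12)=1$.

**Theorem 4.1.** *For all $q$, $w$ and $m\ge2$,*
$$V^m\ge\frac14\Psi\Big(\frac{m-1}{\kappa(q)}\Big).$$
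*If $q=\frac12$, every experiment with Shannon entropy at most $\log_2m$ bits satisfies $V(P)\ge\frac14\Psi(m)$.*

In the proof, the adversary simulates the experiment. The outcomes of small clusters follow the sign of a weighted sum of the simulated assignments. The outcomes of large clusters follow this sign only partly and are otherwise independent.

### 4.2 Hadamard Block Experiments

Let $q=\frac12$. A Hadamard matrix is a square $\pm1$ matrix with orthogonal rows. Let $H(x)$ be the least order of such a matrix that is at least $x$, and let $\gamma(x)=\sup_{x'\ge x}H(x')/x'$. A Hadamard matrix of order $2(p+1)$ exists for every odd prime $p$ (Paley 1933). By the prime number theorem, $\gamma(x)\to1$ as $x\to\infty$.

Fix $D>0$ and an integer $d\ge1$ such that $d+1$ is a Hadamard order. With $t$ as in Lemma 2.1, call cluster $i$ *large* if $w_i>t$ and *small* otherwise. The experiment is built in three steps.

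1. **Merge.** While two small clusters both have size at most $t/2$, merge them. Merged clusters share an assignment, and their sizes add. Afterwards all small clusters have size at most $t$, and all but at most one have size above $t/2$.

2. **Form blocks.** Split the large clusters, in decreasing order of size, into blocks of length $d+1$. Then process the small clusters in decreasing order. Let $v$ be the maximum of $t/2$ and the largest remaining size, and give the next block length $H((d+1)t/v)$. Pad the last block of each kind with clusters of size zero. Let $J$ be the number of blocks.

3. **Randomize.** For a block $c$ of length $k$, take a Hadamard matrix of order $k$ with constant first row, and let $A_c$ consist of $d$ of its other rows. Take also a Hadamard matrix of order $L=H(J+1)$ with constant first row, and let $u_1,\dots,u_J$ be distinct other rows. Draw a single pair $(j,x)$ uniformly from $[L]\times[d]$. Give the $i$th cluster of block $c$ the sign $u_c(j)A_c(x,i)$, and treat it if the sign is positive.

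Every block uses $d$ dimensions, and smaller clusters are packed into longer blocks. A cluster of size $w_i$ therefore receives about $\min\{w_i/t,1\}$ dimensions, which is the optimal $p_i$ in the definition of $\Psi$.

**Proposition 4.2.** *The Hadamard block experiment has marginals $\frac12$ and at most $\gamma\big(\frac D{d+1}\big)(D+4d)$ assignments. It satisfies*
$$V(P)\le\gamma(d)^2\,\frac{d+1}{4d}\Big(\Psi(D)+(d+1)\big(w_{\max}^2+2t^2\big)\Big).$$

Together with Theorem 4.1, this gives the trade-off.

**Theorem 4.3.** *Let $q=\frac12$. For every $\varepsilon>0$ there is $\delta>0$ such that, for all $n$, $w$ and $m$ with $m\ge1/\delta$ and $w_{\max}^2\le\delta\,\Psi(m)$,*
$$\tfrac14\Psi(m)\le V^m\le\tfrac{1+\varepsilon}4\Psi(m).$$
*A Hadamard block experiment attains the upper bound.*

The condition on $w_{\max}$ follows from $w_{\max}^2\le\delta S$. Some such condition is needed, because $V^m\ge w_{\max}^2$.

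**Corollary 4.4.** *Let $q=\frac12$, and consider a sequence of instances with $w_{\max}^2=o(S)$. Then $V^m/V^{\mathrm{OPT}}\to1$ if and only if $\Psi(m)/S\to1$. In particular, $m=n$ suffices. More generally, $V^m/V^{\mathrm{OPT}}\sim\Psi(m)/S$ whenever $m\to\infty$.*

**Example 4.1.** For equal sizes, $\Psi(m)/S=\max\{1,n/m\}$, so $(1-o(1))n$ assignments are necessary. Unequal sizes can need fewer. Let $w_i=i^{-1/2}$ and $m\sim\beta n/\ln n$ with $\beta>0$ fixed. Then $t\sim2\sqrt n/m$. The large clusters contribute $(1+o(1))\ln n$ to $\Psi(m)$, and the small ones contribute $(4+o(1))n/m$. Hence $V^m/V^{\mathrm{OPT}}\to1+4/\beta$.

### 4.3 Other Marginal Probabilities

For rational $q<\frac12$, the constant $\kappa(q)$ in Theorem 4.1 is also the right one.

**Theorem 4.5.** *Fix a rational $q\in(0,\frac12]$. Along any sequence of instances with $m\to\infty$ and $m=o(W^2/S)$,*
$$V^m=(1+o(1))\,\kappa(q)\,\frac{W^2}{4m}.$$

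**Proposition 4.6.** *For $\frac38\le q\le\frac12$, we have $\kappa(q)=4q(1-q)$. For every $q<\frac12$,*
$$\max_{r\ge1}\,4rq(1-q)^{2r-1}\le\kappa(q)<1.$$

Any experiment that merges the clusters into $m$ groups has worst-case variance at least $W^2/(4m)$, by the bound $S/4$ applied to the groups. For $q<\frac12$, in the regime of Theorem 4.5, the best list of $m$ assignments therefore does strictly better.

## 5 Conclusion

At $q=\frac12$, exact optimality can require $n(n+1)/2$ assignments and never requires more. When no cluster dominates, asymptotic optimality requires at most $n$, and $\Psi$ gives the asymptotic cost of any shorter list whose length grows.

Three questions remain open. Our quadratic lower bound uses nearly equal sizes, and we do not know the count for typical widely spread sizes. For $q<\frac12$, we have not determined $V^m$ when $m$ is comparable to $W^2/S$. Finally, we do not know whether the lower bound in Proposition 4.6 is an equality for $q<\frac38$.

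## EC1 Proofs

### EC1.1 Proof of Lemma 2.1

If $D\ge n$, then $p=\mathbf 1$ is optimal and (1) is immediate. Suppose that $D<n$. Every feasible $p$ satisfies
$$\sum_i\frac{w_i^2}{p_i}\ge\sum_i\Big(\frac{w_i^2}{p_i}+t^2p_i\Big)-t^2D.$$
The $i$th summand on the right is minimized over $(0,1]$ at $p_i=\min\{w_i/t,1\}$. This choice is feasible and makes the inequality tight, which proves the first equality in (1).

Since $\sum_i\bar w_i=tD$, the last expression in (1) equals $\sum_i(w_i^2-\bar w_i^2+t\bar w_i)$. This agrees term by term with the middle expression, and it is at least $Dt^2$.

The bound $\Psi(D)\ge S$ follows from $p_i\le1$, and $\Psi(D)\ge W^2/D$ follows from Cauchy–Schwarz. Monotonicity is clear. Multiplying a feasible vector for $D'$ by $D/D'$ gives the last inequality. ∎

### EC1.2 Proof of Lemma 3.2

**Part (i).** Let $Q(z)=(b^{\mathrm T}z-\ell)(b^{\mathrm T}z-\ell-1)$. It is nonnegative on $\{0,1\}^n$ and vanishes exactly on $\mathcal Z$. Since $\sum_ib_i=2\lfloor n/2\rfloor+1$, we have $\mathbb E[b^{\mathrm T}Z]=\ell+q$. Therefore
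$$\mathbb E[Q(Z)]=q(1-q)\,(b^{\mathrm T}\Sigma b-1),\tag{EC-1}$$
which proves (i).

**Part (ii).** We regard polynomials on the cube as multilinear. *Level $j$* is the set of points with $j$ ones. We first show that a polynomial $f$ of degree at most two that vanishes on $\mathcal Z$ is a multiple of $Q$.

An affine function that vanishes on two adjacent levels is zero, because each linear coefficient is a difference of two of its values there. Next, suppose that $a_0+\sum_ia_iz_i+\sum_{i<k}a_{ik}z_iz_k$, in $\nu$ variables, vanishes on levels $\ell$ and $\ell+1$, where $1\le\ell\le\nu-2$. Then $a_i+\sum_{k\in A}a_{ik}=0$ whenever $|A|=\ell$ and $i\notin A$. Exchanging one element of $A$ gives $a_{ik}=a_{il}$ for all distinct $i,k,l$, so all $a_{ik}$ are equal. Subtracting a multiple of $(\sum_iz_i-\ell)(\sum_iz_i-\ell-1)$ leaves an affine function, which must be zero.

For odd $n$, this proves the claim with $\nu=n$. For even $n$, apply it on the face $z_1=0$, where $\nu=n-1$ and $\ell\le n/2\le\nu-2$. After subtracting a multiple of $Q$, we may assume that $f=z_1f_1(z_2,\dots,z_n)$ with $f_1$ affine. Then $f_1$ vanishes on levels $\ell-2$ and $\ell-1$, so $f_1=0$.

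Now consider the linear map that sends a signed measure on $\mathcal Z$ to its moments of order zero, one and two. By the claim, its image consists of all moment vectors that integrate $Q$ to zero. By (EC-1), this includes the vector with mass one, marginals $q$ and correlations $\Sigma$, whenever $b^{\mathrm T}\Sigma b=1$. A linear right inverse of the map realizes a small change in $\Sigma^0$ by a small change in the probabilities, which remain positive.

Finally, suppose that $x^{\mathrm T}\Sigma x=0$. Then the affine function $x^{\mathrm T}(z-q\mathbf 1)$ vanishes on $\mathcal Z$, so it is a multiple of $Q$. As $Q$ has degree two, $x=0$.

**Part (iii).** Suppose that $\sum_{\{i,k\}\subseteq A}a_{ik}=0$ whenever $|A|=h$. Fix $i\ne k$. For every set $T$ of $h-1$ other indices, comparing $T\cup\{i\}$ with $T\cup\{k\}$ gives $\sum_{j\in T}(a_{ij}-a_{kj})=0$. Since $1\le h-1\le n-3$, the indicators of these sets $T$ span $\mathbb R^{n-2}$. Hence $a_{ij}=a_{kj}$ for all $j\ne i,k$. All coefficients are therefore equal, and so they are zero. ∎

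### EC1.3 Proof of Proposition 3.3

Summing (2) over a set $A$ with $|A|=h$ gives
$$w_A^{\mathrm T}\Sigma(w)w_A=h(h-1)g(w).\tag{EC-2}$$
By Lemma 3.2(iii), a symmetric matrix $\Sigma$ with unit diagonal is determined by the values $w_A^{\mathrm T}\Sigma w_A$ with $|A|=h$. Thus $\Sigma(w)$ is the only such matrix for which these values are all equal and $b^{\mathrm T}\Sigma b=1$.

**Step One: an experiment at $w^0$.** We exhibit an experiment with support $\mathcal Z$ and correlation matrix $\Sigma(w^0)$, under which the sets of size $h$ have strictly larger variance than all other sets.

*Odd $n$.* Treat a uniformly random set of $\ell+1$ clusters with probability $q$, and a uniformly random set of $\ell$ clusters otherwise. The marginals are $q$, and Lemma 3.2(i) gives $\sigma_{ik}=-1/n$. A set of size $j$ has variance $j(n+1-j)/n$, which is uniquely maximized at $j=h$.

*Even $n$.* Let $\nu=n-1$ and
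$$\eta=\frac{(c-1)(\nu c+1)}{(\nu-1)c+4},$$
which lies in $(0,1)$ for $c>1$ close to $1$. Treat cluster 1 with probability $q$. Then treat a uniformly random set of other clusters, whose cardinality is chosen as follows.

- If $Z_1=1$, it is $\ell-2$ with probability $(1-q)\eta$, and $\ell-1$ otherwise.
- If $Z_1=0$, it is $\ell+1$ with probability $q\eta$, and $\ell$ otherwise.

The support is $\mathcal Z$. The mean cardinality is $\ell-q=q\nu$, so all marginals are $q$. The two conditional means differ by $1+\eta$. Together with $b^{\mathrm T}\Sigma b=1$, this gives
$$\sigma_{12}=-\frac{1+\eta}\nu,\qquad\sigma_{23}=\frac{1+4\eta-\nu}{\nu(\nu-1)}.$$
Since $2(h-1)=\nu-1$, sets of size $h$ with and without cluster 1 have equal variance exactly when
$$c^2+(\nu-1)c\,\sigma_{12}=1+(\nu-1)\sigma_{23}.$$
Our $\eta$ solves this equation, so the correlation matrix is $\Sigma(w^0)$. As $c\downarrow1$, the variance of a set of size $j$ tends to $j(n-j)/(n-1)$, which is uniquely maximized at $j=h$. The strict inequality therefore holds for $c$ close to $1$.

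**Step Two: nearby sizes.** For $w$ near $w^0$, Lemma 3.2(ii) shows that $\Sigma(w)$ is nonsingular and belongs to an experiment. By continuity, the sets of size $h$ remain the maximizers. By (EC-2), this experiment has worst-case variance $h(h-1)g(w)$.

**Step Three: a least favorable distribution.** We construct a distribution $\mu$ on the sets of size $h$, positive on each of them, such that for some $\lambda>0$,
$$w_iw_kM_{ik}=\lambda b_ib_k\quad(i\ne k),\qquad\text{where }M_{ik}=\mu(i,k\in A).\tag{EC-3}$$

First let $w=w^0$. For odd $n$, the uniform distribution works. For even $n$, put mass $\alpha$ uniformly on the sets that contain cluster 1, and mass $1-\alpha$ uniformly on the others. Condition (EC-3) becomes $cM_{12}=2M_{23}$. At $\alpha=0$ the left side is smaller. At $\alpha=1$ it is larger, because $M_{23}/M_{12}=(h-2)/(n-2)<\frac12$. Some $\alpha\in(0,1)$ therefore works.

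For $w$ near $w^0$, define $M$ by (EC-3), choosing $\lambda$ so that $\sum_{i<k}M_{ik}=\binom h2$. This $M$ is continuous in $w$. By Lemma 3.2(iii), it is realized by a small perturbation of $\mu$. The perturbed weights remain positive, and the normalization makes them sum to one.

**Step Four: optimality and uniqueness.** For any experiment, (EC-3) gives
$$\mathbb E_\mu[w_A^{\mathrm T}\Sigma w_A]=\sum_iw_i^2\,\mu(i\in A)+\lambda\big(b^{\mathrm T}\Sigma b-\|b\|^2\big).$$
By Lemma 3.2(i), the right side is at least its value at $\Sigma(w)$, which is $h(h-1)g(w)$. Hence $V^{\mathrm{OPT}}=h(h-1)g(w)$.

Under an optimal experiment, each set of size $h$ has variance at most $V^{\mathrm{OPT}}$, while the $\mu$-average is at least $V^{\mathrm{OPT}}$. Since $\mu$ is positive on all these sets, each has variance exactly $V^{\mathrm{OPT}}$. These values determine $\Sigma$, so $\Sigma=\Sigma(w)$. ∎

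### EC1.4 Proof of Lemma 3.4

Put $x_i=1/w_i$. For coefficients $a=(a_{ik})_{i<k}$, define the Laurent polynomials
$$E_a=\sum_{i<k}a_{ik}x_ix_k,\qquad F_a=\frac1{2(h-1)}\sum_{i<k}a_{ik}\Big(\frac{x_i}{x_k}+\frac{x_k}{x_i}\Big).$$
Then $\sum_{i<k}a_{ik}\sigma_{ik}(w)=gE_a-F_a$. Let $B=(b_ib_k)_{i<k}$. The equation defining $g$ reads
$$gE_B-F_B=\beta,\qquad\text{where }\beta=\tfrac12(1-\|b\|^2)\ne0.$$

Suppose that $gE_a-F_a$ vanishes identically. Eliminating $g$ gives $E_a(F_B+\beta)=E_BF_a$. For distinct $i,k,l$, the monomial $x_i^2x_k/x_l$ arises on each side only as the product of $x_ix_k$ and $x_i/x_l$. Comparing its coefficients gives $a_{ik}b_ib_l=b_ib_ka_{il}$.

Thus $a_{ik}/(b_ib_k)$ takes the same value on any two pairs that share an index, and so $a=\theta B$ for a scalar $\theta$. Then $0=gE_a-F_a=\theta\beta$, which gives $a=0$. ∎

### EC1.5 Proof of Theorem 3.1

Let $N=n(n+1)/2=n+\binom n2$.

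**Part (a).** The moments $(\mathbb E[Z_i],\mathbb E[Z_iZ_k])$ of an optimal experiment lie in the polytope in $\mathbb R^N$ generated by the corresponding vectors of the points of $\{0,1\}^n$. Decrease the coordinate $\mathbb E[Z_1Z_2]$ as far as the polytope allows. This preserves the marginals and cannot increase $y^{\mathrm T}\Sigma y$ for any $y\ge0$. The resulting point lies in a face of dimension at most $N-1$. By Carathéodory's theorem, it is a convex combination of at most $N$ vertices.

**Part (b).** Let $U$ be an open neighborhood given by Proposition 3.3. Suppose that $w\in U$ has an optimal experiment with support $z^1,\dots,z^m$, where $m<N$. Let $\xi^1,\dots,\xi^m$ be the standardized assignments. They span $\mathbb R^n$, because $\Sigma(w)$ is nonsingular. The probability vector therefore lies in the linear space
$$\Big\{p\in\mathbb R^m:\sum_jp_j\xi^j=0\Big\},$$
which has dimension $m-n<\binom n2$. The image of this space under $p\mapsto(\sum_jp_j\xi_i^j\xi_k^j)_{i<k}$ is a proper subspace of $\mathbb R^{\binom n2}$. Hence
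$$\sum_{i<k}a_{ik}\sigma_{ik}(w)=0$$
for some nonzero $a$ that depends only on the support.

By Lemma 3.4, this equation defines a relatively closed null subset of $U$. There are finitely many supports. Removing the corresponding subsets leaves an open dense subset of $U$ on which every optimal experiment has at least $N$ assignments. Optimal experiments are unchanged when $w$ is scaled, so rational points of this set yield integer examples. Taking the union over all scalings and all admissible $w^0$ gives the set in the statement.

**Part (c).** When $q=\frac12$, complementary assignments have the same vector $(\xi_i\xi_k)_{i<k}$. Every distribution on complementary pairs defines a symmetric experiment, and symmetrizing an experiment preserves $\Sigma$. The argument of part (a), applied in $\mathbb R^{\binom n2}$, gives an optimal experiment with at most $\binom n2$ pairs. The vectors of fewer than $\binom n2$ pairs span a proper subspace, so the argument of part (b) gives the lower bound. ∎

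### EC1.6 Proof of Theorem 4.1

Consider an experiment with at most $m$ assignments. Since $\mathbb E[\xi]=0$, we have $\operatorname{rank}\Sigma\le m-1$. Fix a unit vector $a\in\mathbb R^r$ and numbers $0\le\bar w_i\le w_i$.

Let $\xi^{(1)},\dots,\xi^{(r)}$ be independent copies of $\xi$, and let $G=\sum_ja_j\xi^{(j)}$. Then $\mathbb E[GG^{\mathrm T}]=\Sigma$. Whatever the experiment, each coordinate satisfies
$$\mathbb E|G_i|=K_a\triangleq\mathbb E\Big|\sum_ja_jX_j\Big|.$$

Put $f_i=\bar w_i\operatorname{sgn}(G_i)$, with $\operatorname{sgn}(0)=1$. Conditionally on $G$, draw independent $x_i\in\{-w_i,w_i\}$ with means $f_i$. Both $(w+x)/2$ and $(w-x)/2$ are feasible outcome vectors, and the average of their variances is $(w^{\mathrm T}\Sigma w+x^{\mathrm T}\Sigma x)/4$. Therefore
$$4V(P)\ge\mathbb E[x^{\mathrm T}\Sigma x]=\sum_i(w_i^2-\bar w_i^2)+\mathbb E[f^{\mathrm T}\Sigma f].\tag{EC-4}$$

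The vector $G$ lies in the range of $\Sigma$ almost surely. With $\Sigma^+$ denoting the pseudoinverse, Cauchy–Schwarz gives
$$K_a^2\Big(\sum_i\bar w_i\Big)^2=\big(\mathbb E[f^{\mathrm T}G]\big)^2\le\mathbb E[f^{\mathrm T}\Sigma f]\;\mathbb E[G^{\mathrm T}\Sigma^+G]=\mathbb E[f^{\mathrm T}\Sigma f]\cdot\operatorname{rank}\Sigma.$$
Substituting into (EC-4) and taking the supremum over $a$ yields
$$4V(P)\ge\sum_i(w_i^2-\bar w_i^2)+\frac{\kappa(q)}{m-1}\Big(\sum_i\bar w_i\Big)^2.$$
The first claim follows from (1) with $D=(m-1)/\kappa(q)$.

For the second claim, note that (EC-4) holds for any support. Take $q=\frac12$ and $G=\xi'$, an independent copy of $\xi$. Then
$$\mathbb E[f^{\mathrm T}\Sigma f]=\mathbb E\Big(\sum_i\bar w_i\xi_i\xi_i'\Big)^2\ge\mathbb P[\xi=\xi']\Big(\sum_i\bar w_i\Big)^2.$$
If the entropy is at most $\log_2m$, Jensen's inequality gives $\mathbb P[\xi=\xi']=\sum_zP(z)^2\ge1/m$. Now apply (1) with $D=m$. ∎

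### EC1.7 Proof of Proposition 4.2

Let $r$ be the number of large clusters and $S_1$ the sum of their squared sizes. Let $W_0$ be the total size of the small clusters. By Lemma 2.1,
$$\Psi(D)=S_1+tW_0,\qquad r+W_0/t\le D.$$
If $t=0$, there are no small clusters and all terms involving them are omitted. Merging preserves $W_0$, and the total outcome of a merged cluster lies between zero and its size.

**Number of assignments.** Suppose that there are $J_0\ge1$ small blocks, with parameters $t\ge v_1\ge\dots\ge v_{J_0}\ge t/2$. A block $c<J_0$ has no padding. It also does not contain the possible cluster of size at most $t/2$, which comes last. All its clusters therefore have size at least $v_{c+1}$, and its total size is at least
$$(d+1)t\,\frac{v_{c+1}}{v_c}\ge(d+1)t\Big(1-\ln\frac{v_c}{v_{c+1}}\Big).$$
Summing gives $W_0\ge(d+1)t(J_0-1-\ln2)$. Hence
$$J_0\le\frac{W_0}{(d+1)t}+2.\tag{EC-5}$$
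There are at most $r/(d+1)+1$ large blocks, so $J\le D/(d+1)+3$. The number of assignments is at most
$$dL\le d\,H\Big(\frac D{d+1}+4\Big)\le\gamma\Big(\frac D{d+1}\Big)(D+4d).$$

**Variance.** The rows $u_c$ sum to zero and are mutually orthogonal. Hence the marginals are $\frac12$, and different blocks are uncorrelated. A block $c$ of length $k$ has correlation matrix $A_c^{\mathrm T}A_c/d$, where $A_c\mathbf 1=0$ and $A_cA_c^{\mathrm T}=kI$. For $y\in[0,v]^k$, its variance is
$$\frac1d\|A_cy\|^2=\frac1d\Big\|A_c\Big(y-\frac v2\mathbf 1\Big)\Big\|^2\le\frac{(kv)^2}{4d}.\tag{EC-6}$$

As in the proof of Lemma 4.3 of CCN, the largest size in each large block after the first is at most every size in the preceding block. The squares of these largest sizes, including the first, thus sum to at most $w_{\max}^2+S_1/(d+1)$. By (EC-6), the large blocks contribute at most
$$\frac{d+1}{4d}\big(S_1+(d+1)w_{\max}^2\big).$$
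Each small block has $kv\le\gamma(d)(d+1)t$. By (EC-5) and (EC-6), the small blocks contribute at most
$$\gamma(d)^2\,\frac{d+1}{4d}\big(tW_0+2(d+1)t^2\big).$$
Adding the two bounds and using $\gamma(d)\ge1$ completes the proof. ∎

### EC1.8 Proofs of Theorem 4.3 and Corollary 4.4

The lower bound in Theorem 4.3 follows from Theorem 4.1. For the upper bound, fix $\eta\in(0,1)$ and an admissible $d$ such that
$$\gamma(d)^2\,\frac{d+1}{d(1-\eta)}<1+\varepsilon,$$
and take $D=(1-\eta)m$. Once $m$ exceeds a threshold that depends only on $d$ and $\eta$, the experiment of Proposition 4.2 has at most $m$ assignments. By Lemma 2.1, we have $t^2\le\Psi(D)/D$ and $\Psi(m)\le\Psi(D)\le\Psi(m)/(1-\eta)$. Hence
$$V(P)\le\frac{\Psi(m)}4\cdot\gamma(d)^2\frac{d+1}{d(1-\eta)}\cdot\Big(1+(d+1)\Big(\delta+\frac{2\delta}{1-\eta}\Big)\Big).$$
A sufficiently small $\delta$ proves the theorem.

For the corollary, $w_{\max}^2=o(S)$ forces $n\to\infty$. The theorem with $m=2^n$ then gives $V^{\mathrm{OPT}}\sim S/4$, so $V^m/V^{\mathrm{OPT}}\sim\Psi(m)/S$ whenever $m\to\infty$. Necessity of $\Psi(m)/S\to1$ follows from $V^m\ge\Psi(m)/4\ge S/4$. For sufficiency, note that $\Psi(m)\ge W^2/m\ge S^2/(mw_{\max}^2)$, so $\Psi(m)/S\to1$ forces $m\to\infty$. Finally, $\Psi(n)=S$. ∎

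### EC1.9 Proof of Theorem 4.5

The lower bound follows from Theorem 4.1 and $\Psi(D)\ge W^2/D$. For the upper bound, we may decrease $m$ by a bounded amount so that $qm$ is an integer.

Give each cluster $i$ an independent uniformly random subset of $[m]$ of size $qm$, and let $\zeta_i\in\mathbb R^m$ be its standardized indicator vector. Then $\zeta_i\perp\mathbf 1$ and $\|\zeta_i\|^2=m$. Every realization defines an experiment $P$ with marginals $q$: draw $j\in[m]$ uniformly and treat the clusters whose subsets contain $j$. This experiment satisfies
$$\sqrt{mV(P)}=\max_{0\le y\le w}\Big\|\sum_iy_i\zeta_i\Big\|=\sup_a\sum_iw_i(a^{\mathrm T}\zeta_i)_+,\tag{EC-7}$$
where $a$ ranges over the unit vectors orthogonal to $\mathbf 1$.

**The mean for fixed $a$.** Generate a uniform $qm$-subset from $m$ independent Bernoulli$(q)$ variables by flipping the required number of uniformly chosen ones, or zeros. Let $\zeta$ and $X$ be the standardized vectors after and before the flips. The difference $\Delta=\zeta-X$ is exchangeable, and
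$$\mathbb E\|\Delta\|^2=\frac{\mathbb E|\mathrm{Bin}(m,q)-qm|}{q(1-q)}\le\sqrt{\frac m{q(1-q)}}.$$
Its second-moment matrix acts as a scalar on $\mathbf 1^\perp$, so $\mathbb E(a^{\mathrm T}\Delta)^2\le\mathbb E\|\Delta\|^2/(m-1)$. Uniformly in $a$,
$$\mathbb E(a^{\mathrm T}\zeta)_+=\tfrac12\mathbb E|a^{\mathrm T}\zeta|\le\tfrac12\sqrt{\kappa(q)}+O(m^{-1/4}).$$

**The fluctuation.** Let $\epsilon_i$ be independent fair signs. We use two standard inequalities (Ledoux and Talagrand 1991, Lemma 6.3 and Theorem 4.12). The first is symmetrization: independent processes $Y_i(a)$ satisfy
$$\mathbb E\sup_a\Big|\sum_i\big(Y_i(a)-\mathbb EY_i(a)\big)\Big|\le2\,\mathbb E\sup_a\Big|\sum_i\epsilon_iY_i(a)\Big|.$$
The second is contraction: for a bounded $T\subset\mathbb R^n$ and a 1-Lipschitz $\phi$ with $\phi(0)=0$,
$$\mathbb E\sup_{s\in T}\Big|\sum_i\epsilon_i\phi(s_i)\Big|\le2\,\mathbb E\sup_{s\in T}\Big|\sum_i\epsilon_is_i\Big|.$$
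Apply them with $\phi(s)=s_+$ and $s_i=w_ia^{\mathrm T}\zeta_i$. The expected largest deviation of the sum in (EC-7) from its mean is at most $4\,\mathbb E\|\sum_i\epsilon_iw_i\zeta_i\|\le4\sqrt{mS}$.

Some realization therefore satisfies
$$\sqrt{V(P)}\le\frac W{2\sqrt m}\Big(\sqrt{\kappa(q)}+O(m^{-1/4})\Big)+4\sqrt S.$$
The last term is $o(W/\sqrt m)$ by assumption. ∎

### EC1.10 Proof of Proposition 4.6

Write $X=\sum_ja_jX_j$ with $\sum_ja_j^2=1$. After reordering, and changing the sign of $X$ if necessary, assume that $a\triangleq a_1=\max_j|a_j|$. Let $Y=X-aX_1$.

**The general bounds.** Take $r$ equal coefficients. Since
$$\mathbb E|\mathrm{Bin}(r,q)-rq|=2\,\mathbb E\big(rq-\mathrm{Bin}(r,q)\big)_+\ge2rq(1-q)^r,$$
we obtain $\kappa(q)\ge4rq(1-q)^{2r-1}$.

Now let $q<\frac12$, and suppose that $\mathbb E|X|\to1$ along a sequence of coefficient vectors. We have $\mathbb E[X]=0$ and
$$\mathbb E(|X|-1)^2=2(1-\mathbb E|X|),\tag{EC-8}$$
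so $X$ converges in law to a fair sign. Pass to a subsequence along which $a\to a^*$ and $Y$ converges in law to some $Y^*$. If $a^*=0$, Lindeberg's theorem makes the limit of $X$ normal. If $a^*>0$, the limit is the independent sum $a^*X_1+Y^*$. This takes only two values only if $Y^*$ is constant, and their probabilities are then $q$ and $1-q$. Both cases are contradictions, so $\kappa(q)<1$.

**The value for $q\ge\frac38$.** Let $\rho=2\sqrt{q(1-q)}\ge\sqrt{15}/4$. Taking $r=1$ gives $\kappa(q)\ge\rho^2$, so it remains to show that $\mathbb E|X|\le\rho$.

*Case One: $a\ge\frac57$.* The variable $X_1$ equals $\alpha=\rho/(2q)\ge1$ with probability $q$, and $-1/\alpha$ otherwise. Conditioning on it gives
$$\mathbb E|X|=a\rho+2q\,\mathbb E(-Y-a\alpha)_++2(1-q)\,\mathbb E(Y-a/\alpha)_+.$$
Use $(y-s)_+\le y_+^2/(4s)$ for $s>0$, together with $q/\alpha\le(1-q)\alpha$ and $\mathbb E[Y^2]=1-a^2$. This yields
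$$\mathbb E|X|\le\rho\Big(a+(1-a)\cdot\frac{1-q}{4q}\cdot\frac{1+a}a\Big)\le\rho,$$
because $\frac{1-q}{4q}\le\frac5{12}$ and $\frac{1+a}a\le\frac{12}5$.

*Case Two: $a<\frac57$.* We use characteristic functions, as is customary for Khintchine inequalities. Here $|\pi a_j/\rho|<3\pi/4$ for all $j$, and $|\sin x|\ge0.3|x|$ for $|x|\le3\pi/4$. Therefore
$$\big|\mathbb Ee^{\mathrm i\pi X}\big|^2=\prod_j\Big(1-\rho^2\sin^2\frac{\pi a_j}\rho\Big)\le e^{-0.09\pi^2}<\frac49.$$
Also, $1+\cos\pi x\le\frac{\pi^2}2(|x|-1)^2$ for all real $x$. Taking expectations and using (EC-8) gives $\frac13<\pi^2(1-\mathbb E|X|)$. Hence
$$\mathbb E|X|<1-\frac1{3\pi^2}<0.967<\frac{\sqrt{15}}4\le\rho.\qquad∎$$

## References

Argyriou, A., Foygel, R. and Srebro, N. (2012), 'Sparse prediction with the $k$-support norm', *Advances in Neural Information Processing Systems* **25**.

Aronow, P. M. and Lopatto, P. (2026), 'Minimax unbiased estimation for finite populations with bounded outcomes', arXiv:2605.20572.

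Candogan, O., Chen, C. and Niazadeh, R. (2024), 'Correlated cluster-based randomized experiments: Robust variance minimization', *Management Science* **70**(6), 4069–4086, with Online Appendix.

Deza, M. M. and Laurent, M. (1997), *Geometry of Cuts and Metrics*, Springer.

Gottlieb, D. H. (1966), 'A certain class of incidence matrices', *Proceedings of the American Mathematical Society* **17**, 1233–1237.

Hull, P. (2026), 'Robust experimental design and estimation with bounded potential outcomes', arXiv:2608.09812.

Kallus, N. (2021), 'On the optimality of randomization in experimental design: How to randomize for minimax variance and design-based inference', *Journal of the Royal Statistical Society: Series B* **83**(2), 404–409.

Krieger, A. M., Azriel, D. and Kapelner, A. (2019), 'Nearly random designs with greatly improved balance', *Biometrika* **106**(3), 695–701.

Ledoux, M. and Talagrand, M. (1991), *Probability in Banach Spaces*, Springer.

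McCarthy, P. J. (1969), 'Pseudo-replication: Half samples', *Review of the International Statistical Institute* **37**(3), 239–264.

Nordin, M. and Schultzberg, M. (2022), 'Properties of restricted randomization with implications for experimental design', *Journal of Causal Inference* **10**(1); arXiv:2006.14888.

Paley, R. E. A. C. (1933), 'On orthogonal matrices', *Journal of Mathematics and Physics* **12**, 311–320.

Sudijono, T., Dobriban, E. and Tchetgen Tchetgen, E. (2026), 'Sharp minimax theory for randomized experiments', arXiv:2608.13822.

Wynn, H. P. (1977), 'Convex sets of finite population plans', *The Annals of Statistics* **5**(2), 414–418.
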